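# POLYLOGARITHMIC BOUNDS IN FIXED DIMENSION FOR SOLVING CONVEX INEQUALITIES BY RETAINED LINEARIZATIONS, WITH APPLICATIONS IN NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Three classical algorithms for convex inequalities in $n$ unknowns are studied. In the form considered here, each linearizes only constraints whose violation is at least a fixed fraction of the largest one, and each retains all its linearizations. For fixed $n$, with bounded iterates and subgradients, each reaches violation $\varepsilon$ or detects infeasibility within a polylogarithmic number of iterations. Neither smoothness nor a constraint qualification is needed.

The bound is $O(\log^n(1/\varepsilon))$ for the algorithm that projects the starting point. The same bound holds for Kelley's cutting-plane algorithm with a convex objective and least-norm or lexicographic tie-breaking. For the Newton algorithm, which projects the current point, the bound is $O(\log^{4(n+1)^2}(1/\varepsilon))$.

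One example in each dimension forces all three algorithms to take $\Omega(\log^n(1/\varepsilon))$ iterations, so the exponent $n$ in the first two bounds is exact. With arbitrary tie-breaking, or with every violated constraint linearized, a power of $1/\varepsilon$ can be necessary.

## 1. Introduction

We study the following problem.

**1.1** Find a point of $X=\{x\in Q \mid g_j(x)\le 0,\ j=1,\dots,m\}$.

Here $Q\subset R^n$ is closed and convex, and each $g_j:R^n\to R$ is convex. Linear equations may be included in the definition of $Q$. We write $G=\max_j g_j$, and $\|\cdot\|$ denotes the Euclidean norm.

The Newton methods of [Pshenichnyi, 1970] and [Robinson, 1972] replace a system by its linearization at the current point. In [Huang, 1973] a method of this kind is shown to converge globally and R-linearly. That result does not need convexity, but it needs a compact level set, Lipschitz gradients and a linear independence condition. For convex programs, Huang also minimizes a quasiconvex objective over the linearized constraints. No independence condition is imposed there, and no rate is obtained.

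We ask what rate survives for convex systems when all regularity is dropped and the old linearizations are kept. Fix $\theta\in(0,1]$ and a tolerance $\varepsilon>0$.

**1.2 Algorithm** (General scheme). Start with $x_1\in P_0=Q$. Having $x_k$, stop if $G(x_k)\le\varepsilon$. Otherwise choose a finite nonempty set $S_k$ of affine functions $\ell$, called *cuts*, such that

**1.3** $\qquad \ell\le G$ on $Q$, and $\ell(x_k)\ge\theta\,G(x_k)$.

Put

**1.4** $\qquad P_k=\{x\in P_{k-1}\mid \ell(x)\le 0\text{ for all }\ell\in S_k\}$.

If $P_k$ is empty, stop. In that case $X$ is empty, since $X\subset P_k$. Otherwise choose $x_{k+1}\in P_k$.

The subgradient linearization at $x_k$ of any $g_j$ with $g_j(x_k)\ge\theta G(x_k)$ satisfies 1.3. In particular one may always use a most violated constraint, with $\theta=1$.

**1.5 Assumptions.** The gradients of the cuts have norm at most $L$, any two iterates are within distance $D$, and $\varepsilon\le LD$. We put
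$$\Lambda=1+\log_2(LD/\varepsilon).$$

These assumptions are in force throughout. When the cuts are linearizations, bounds $L$ and $D$ independent of $\varepsilon$ exist if $Q$ is compact. For the algorithms of Sections 2 and 3 they also exist whenever $X\neq\emptyset$, with $D=2\operatorname{dist}(x_1,X)$.

Three choices of $x_{k+1}$ are classical.

- Projection of $x_1$ onto $P_k$ follows the idea of [Haugazeau, 1968].
- Projection of $x_k$ onto $P_k$ is Robinson's step with memory. Methods of this type are studied in [Pang, 2015] and [Devanathan and Boyd, 2024].
- Minimization of an objective over $P_k$ is the cutting-plane algorithm of [Cheney and Goldstein, 1959] and [Kelley, 1960].

For $n=1$, logarithmic bounds without regularity are known; see [Radzik, 1992] and [Aravkin et al., 2019]. In general dimension, the bounds known to us without further hypotheses are powers of $1/\varepsilon$. A packing argument gives $O((LD/\varepsilon)^n)$ for the cutting-plane algorithm; see [Lan, 2022]. Projection methods have bounds of order $(LD/\varepsilon)^2$, as does the related level method of [Lemaréchal et al., 1995]. Better rates have been proved under smoothness, error bounds or strong convexity; see [Topkis, 1982], [Pang, 2015] and [Deng et al., 2024].

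On the negative side, an example in [Nesterov, 2004, §3.3.2] makes the cutting-plane algorithm take $\log(1/\varepsilon)$ times an exponential in $n$ iterations. An example of Nemirovskii [Hiriart-Urruty and Lemaréchal, 1993, §XV.1.1] makes it take a power of $1/\varepsilon$ with exponent about $n/2$. The latter example uses unfavorable choices among the solutions of the subproblems. Our results show that a least-norm or lexicographic choice rules out such a power law for every convex problem.

In Section 2 we prove the bound $O(\Lambda^n)$ for projection of the starting point. In Section 3 we prove the bound $O(\Lambda^{4(n+1)^2})$ for projection of the current point. In Section 4 the bound $O(\Lambda^n)$ is extended to the cutting-plane algorithm, provided its subproblems have unique solutions or its ties are broken as just described. Section 5 gives a lower bound of order $\Lambda^n$ for all three algorithms. It also shows that neither the restriction on ties nor the second condition in 1.3 can be omitted.

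The constants in the upper bounds depend only on $n$ and $\theta$. They grow rapidly with $n$, so the results concern the dependence on $\varepsilon$ in fixed dimension.

## 2. An Algorithm for Solving Systems of Convex Inequalities

**2.1 Algorithm** (Projection of the starting point). In algorithm 1.2, let $x_{k+1}$ be the point of $P_k$ nearest to $x_1$.

The analysis will use only the following property of this choice:

**2.2** $\qquad \operatorname{conv}\{x_1,\dots,x_k\}\cap P_k=\emptyset$ for every $k$.

We first prove three lemmas which hold for every version of algorithm 1.2. Let $x_1,\dots,x_{N+1}$ be generated points and write $G_j=G(x_j)$. Thus $G_j>\varepsilon$ for $j\le N$. An *interval* will mean a set of consecutive integers in $[1,N]$. For $\ell\in S_i$ we have

**2.3** $\qquad -LD\le \ell(x_j)\le G_j$ for all $j$, and $\ell(x_j)\le 0$ for $j>i$.

Let $\beta\ge1$ and $1\le a\le i\le N$. We call the index $i$ *$\beta$-flat from $a$* if some $\ell\in S_i$ satisfies
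$$\ell(x_j)\ge-\beta G_j\qquad\text{for all } j\in[a,i].$$
The index $a$ itself is always $\beta$-flat from $a$. The first lemma shows that flat indices are rare.

**2.4 Lemma.** For each $a$, at most $(2+4\beta/\theta)^{n+1}\Lambda$ indices are $\beta$-flat from $a$.

*Proof:* Let $i_1<\dots<i_s$ be these indices, and let $\ell_1,\dots,\ell_s$ be corresponding cuts. Put $W=LD/\varepsilon\ge1$ and form the matrix
$$M_{pq}=\ell_p(x_{i_q})/G_{i_q},\qquad 1\le p,q\le s.$$
Since the cuts are affine, its row space $E$ has dimension $e\le n+1$. By 1.3, 2.3 and flatness,
$$|M_{pq}|\le W,\qquad M_{pp}\ge\theta,\qquad |M_{pq}|\le\beta\ \ (q\le p),\qquad M_{pq}\le0\ \ (q>p).$$

For $p=1,\dots,s$ define a norm on $E$ by
$$|v|_p=\max\Big\{\max_{q\le p}|v_q|,\ \ W^{-1}\max_{q\le s}|v_q|\Big\},$$
and let $K_p$ be its unit ball. Then
$$K_1\supset K_2\supset\dots\supset K_s\supset W^{-1}K_1,$$
and row $p$ of $M$ lies in $\beta K_p$.

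Classify the indices $p$ by the integer part of $e^{-1}\log_2(\operatorname{vol}K_1/\operatorname{vol}K_p)$, where volume is taken in $E$. There are at most $1+\log_2W=\Lambda$ classes. If a class has least element $p'$ and greatest element $p''$, then $\operatorname{vol}K_{p'}\le2^e\operatorname{vol}K_{p''}$.

For $p<q$ in this class, rows $p$ and $q$ differ by at least $\theta$ in column $q$. Their distance in the norm $|\cdot|_{p''}$ is therefore at least $\theta$. Hence the translates of $(\theta/2)K_{p''}$ by the rows of the class have disjoint interiors. All these translates lie in $(\beta+\theta/2)K_{p'}$. Comparison of volumes shows that the class has at most $2^e(1+2\beta/\theta)^e$ elements. ∎

The second lemma provides a single point at which flatness can be tested. It rests on a classical fact about centers of convex sets, whose short proof is included.

**2.5 Lemma.** For every interval $[a,k]$ there are a point $c\in\operatorname{conv}\{x_a,\dots,x_k\}$ and a number $\omega$, with $0<\omega\le 1/\min_{a\le j\le k}G_j$, such that every cut $\ell$ satisfies

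**2.6** $\qquad \ell(x_j)/G_j\ \ge\ (n+2)\,\omega\,\ell(c)-(n+1)\qquad$ for all $j\in[a,k]$.

We call $c$ a *center* of $[a,k]$.

*Proof:* Put $v_j=(x_j,1)/G_j\in R^{n+1}$ and $K=\operatorname{conv}\{v_a,\dots,v_k\}$. Consider the convex sets
$$\frac{v_j+(n+1)K}{n+2}\subset K,\qquad j\in[a,k].$$
Any $n+2$ of them, repetitions allowed, contain the mean of the corresponding points $v_j$. By Helly's theorem all of them have a common point $z$. Since $z\in K$, we can write $z=\omega(c,1)$ with $c$ and $\omega$ as stated.

Let $\lambda$ be the linear function on $R^{n+1}$ with $\lambda(x,1)=\ell(x)$. By 2.3, $\lambda\le1$ on $K$. Hence $(n+2)\lambda(z)\le\lambda(v_j)+n+1$ for each $j\in[a,k]$, which is 2.6. ∎

The third lemma is the usual Radon argument behind Helly's theorem.

**2.7 Lemma.** Let $k\le N$ and $y_1,\dots,y_{n+1}\in Q$. Suppose that each cut in $S_1\cup\dots\cup S_k$ is positive at $y_p$ for at most one index $p$. Then $\operatorname{conv}\{y_1,\dots,y_{n+1}\}$ meets $P_k$.

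*Proof:* By Radon's theorem the list $y_1,\dots,y_{n+1},x_{k+1}$ can be split into two parts whose convex hulls share a point $z$. Each of the cuts is nonpositive at $x_{k+1}$, so it is nonpositive on the whole of at least one part. It is therefore nonpositive at $z$, and $z\in P_k$. One of the two parts does not contain $x_{k+1}$, so $z\in\operatorname{conv}\{y_1,\dots,y_{n+1}\}$. ∎

We can now prove the first bound.

**2.8 Theorem** (Iteration bound for algorithm 2.1). Under assumptions 1.5, every version of algorithm 1.2 which satisfies 2.2 stops after generating at most
$$\Big(\frac{4n+7}{\theta}\Big)^{n(n+1)}\Lambda^n$$
points. Algorithm 2.1 satisfies 2.2.

*Proof:* Take $\beta=n+1$, and let $B$ be the bound of Lemma 2.4. Then $B+1\le((4n+7)/\theta)^{n+1}\Lambda$. Suppose that $N+1$ points are generated with $N+1>(B+1)^n$.

We construct intervals $I_1\supset\dots\supset I_{n+1}$, beginning with $I_1=[1,N]$. Let $a_p$ be the first element of $I_p$. Delete from $I_p$ all indices which are $\beta$-flat from $a_p$, and let $I_{p+1}$ be a longest remaining interval. At most $B$ indices are deleted, so
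$$|I_{p+1}|+1\ge\frac{|I_p|+1}{B+1}.$$
All $n+1$ intervals are therefore nonempty.

Put $k=a_{n+1}$, and let $y_p$ be a center of $[a_p,k]$ for $p=1,\dots,n+1$. Suppose that $\ell\in S_i$, $i\le k$, and $\ell(y_p)>0$. Cuts with index less than $a_p$ are nonpositive at $x_{a_p},\dots,x_k$, so $i\ge a_p$. By 2.6, $i$ is $\beta$-flat from $a_p$. For $p\le n$ it follows that $i\notin I_{p+1}$. Since $[a_{p+1},k]\subset I_{p+1}$, we obtain
$$a_p\le i<a_{p+1}.$$
For $p=n+1$ we have $i=a_{n+1}$.

These ranges of $i$ are disjoint, so each cut with index at most $k$ is positive at no more than one $y_p$. By Lemma 2.7, $P_k$ meets $\operatorname{conv}\{y_1,\dots,y_{n+1}\}$, which lies in $\operatorname{conv}\{x_1,\dots,x_k\}$. This contradicts 2.2 and proves the bound.

Now consider algorithm 2.1, and suppose $P_k\ne\emptyset$. For $j\le k$, the point $x_{k+1}$ lies in $P_{j-1}$ and differs from $x_j$. Uniqueness of the projection gives $\|x_j-x_1\|<\|x_{k+1}-x_1\|$. Thus $x_1,\dots,x_k$ lie in an open ball which misses $P_k$, and 2.2 holds. ∎

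**2.9 Remark.** The number $m$ of constraints does not enter the bound. By working in the affine hull of $Q$, one may replace $n$ by $\dim Q$. Each independent linear equation thus lowers the exponent by one.

## 3. The Newton Algorithm with Retained Linearizations

**3.1 Algorithm** (Projection of the current point). In algorithm 1.2, let $x_{k+1}$ be the point of $P_k$ nearest to $x_k$.

The center of projection now moves, so the proof of 2.2 no longer applies. In its place we use the standard fact that projection onto a convex set does not increase the distance to any point of that set. Since the sets $P_k$ are nested,

**3.2** $\qquad \|x_j-z\|\le\|x_i-z\|\qquad$ for $z\in P_k$ and $i\le j\le k+1$.

Taking $z=x_l\in P_{l-1}$ and using the triangle inequality, we get

**3.3** $\qquad \|x_j-x_l\|\le\|x_i-x_l\|$ and $\|x_i-x_j\|\le2\|x_i-x_l\|\qquad$ for $i\le j\le l$.

We need a more careful choice of nested intervals than in Section 2.

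**3.4 Lemma.** Let $\eta\in(0,1)$ and $\beta\ge1$. There is a constant $A\ge 1$, depending only on $n,\theta,\eta,\beta$, with the following property for algorithm 3.1. Let $I$ be an interval with first element $a$ and $|I|\ge A\Lambda^2$. Then $I$ contains an interval $I'$, with first element $a'$ and $|I'|\ge|I|/(A\Lambda^2)$, such that

- **3.4a** no index of $I'$ is $\beta$-flat from $a$;
- **3.4b** $\|x_j-x_l\|\le\eta\|x_a-x_l\|$ whenever $j\le l$ are in $I'$;
- **3.4c** $G_{a'}\le2G_j$ for all $j\in I'$.

*Proof:* The constants implied by $O(\cdot)$ in this proof depend only on $n,\theta,\eta,\beta$.

Put $s_1=a+1$. Having $s_t$, let $s_{t+1}$ be the first index $j>s_t$ in $I$, if there is one, with
$$\|x_j-x_{s_t}\|>\tfrac{\eta}{2}\|x_{s_t}-x_a\|.$$
These indices divide $I\setminus\{a\}$ into pieces, the $t$-th of which begins at $s_t$. For $j\le l$ in that piece, 3.3 gives
$$\|x_j-x_l\|\le\|x_{s_t}-x_l\|\le\tfrac{\eta}{2}\|x_{s_t}-x_a\|\le\eta\|x_a-x_l\|.$$
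So every piece satisfies 3.4b.

We count the pieces. For $t'>t$, 3.3 gives
$$\|x_{s_t}-x_{s_{t'}}\|\ge\tfrac12\|x_{s_t}-x_{s_{t+1}}\|>\tfrac{\eta}{4}\|x_{s_t}-x_a\|.$$
By comparison of volumes, a shell $\rho\le\|x-x_a\|<2\rho$ therefore contains at most $(1+16/\eta)^n$ of the points $x_{s_t}$. A cut in $S_a$ exceeds $\theta\varepsilon$ at $x_a$ and is nonpositive at every later iterate, so
$$\theta\varepsilon/L\le\|x_{s_t}-x_a\|\le D.$$
Thus $O(\Lambda)$ shells suffice, and there are $O(\Lambda)$ pieces.

Next delete the indices which are $\beta$-flat from $a$. By Lemma 2.4 there are $O(\Lambda)$ of them. We are left with $O(\Lambda)$ intervals satisfying 3.4a and 3.4b.

Finally, scan each of these intervals from left to right. Begin a new subinterval whenever $G_j$ falls below half its value at the start of the current subinterval. For $j\le N$ and $\ell\in S_j$ we have
$$\theta\varepsilon<\theta G_j\le\ell(x_j)-\ell(x_{j+1})\le LD,$$
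so each interval is divided into $O(\Lambda)$ subintervals. Each subinterval satisfies 3.4c and inherits 3.4a and 3.4b.

All but $O(\Lambda)$ indices of $I$ are now covered by $O(\Lambda^2)$ intervals with the three properties. If $A$ is large enough, a longest one has the required length. ∎

**3.5 Theorem** (Iteration bound for algorithm 3.1). Under assumptions 1.5, algorithm 3.1 stops after generating at most
$$C\,\Lambda^{4(n+1)^2}$$
points, where $C$ depends only on $n$ and $\theta$.

*Proof:* Put $d=2(n+1)^2$. Choose $\gamma\in(0,1]$, depending only on $n$, such that for any $d$ unit vectors $u_1,\dots,u_d$ there is a unit vector $w$ with $|\langle w,u_p\rangle|\ge\gamma$ for all $p$. Such a $\gamma$ exists: when $\gamma$ is small, a uniformly random unit vector fails each of these inequalities with probability less than $1/d$. Put
$$\eta=\gamma^2/20,\qquad \beta=n+1+2(n+2)/\eta,$$
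and let $A$ be the constant of Lemma 3.4. We show that $N\ge2(A\Lambda^2)^d$ is impossible.

Suppose that this inequality holds. Starting from $[1,N]$, apply Lemma 3.4 $d$ times. We obtain intervals $I_1\supset\dots\supset I_d$, with first elements $a_1,\dots,a_d$ and with $|I_d|\ge2$. Put
$$k=a_d,\qquad \hat x=x_{k+1},\qquad r_p=\|x_{a_p}-\hat x\|>0,\qquad u_p=(x_{a_p}-\hat x)/r_p .$$
The index $k+1$ belongs to every $I_p$, so 3.4b gives

**3.6** $\qquad r_{p+1}\le\eta\,r_p\qquad$ for $p<d$.

Let $c_p$ be a center of $[a_p,k]$, with associated number $\omega_p$, and put $y_p=(1-\eta)x_{a_p}+\eta c_p$. By 3.3, $\|c_p-\hat x\|\le r_p$. Hence

**3.7** $\qquad \|y_p-\hat x\|\le r_p$ and $\|(y_p-\hat x)/r_p-u_p\|\le2\eta$.

Suppose that $\ell\in S_i$, $i\le k$, and $\ell(y_p)>0$. Since $y_p\in\operatorname{conv}\{x_{a_p},\dots,x_k\}$, we have $i\ge a_p$. Since $\ell(x_{a_p})\le G_{a_p}$, we have $\ell(c_p)>-G_{a_p}/\eta$. By 3.4c, $\omega_p\le2/G_{a_p}$, and therefore $\omega_p\ell(c_p)\ge-2/\eta$. Now 2.6 shows that $i$ is $\beta$-flat from $a_p$. By 3.4a, $i<a_{p+1}$ if $p<d$.

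Thus each cut with index at most $k$ is positive at no more than one $y_p$. Lemma 2.7 therefore applies to any $n+1$ of these points.

Choose $w$ for the vectors $u_p$ as above. After a possible change of the sign of $w$, there are $(n+1)^2$ indices $p$ with $\langle w,u_p\rangle\ge\gamma$. Divide these indices, in increasing order, into groups $J_1,\dots,J_{n+1}$ of size $n+1$. For each $t$, Lemma 2.7 gives a convex combination
$$z_t=\sum_{p\in J_t}\lambda_py_p\in P_k .$$
Put $\sigma_t=\sum_{p\in J_t}\lambda_pr_p$ and $v_t=(z_t-\hat x)/\sigma_t$. Then $v_t$ is a convex combination of the vectors $(y_p-\hat x)/r_p$, $p\in J_t$. By 3.7, $\|v_t\|\le1$, and $v_t$ is within $2\eta$ of a convex combination of the vectors $u_p$, $p\in J_t$. In particular

**3.8** $\qquad \langle w,v_t\rangle\ge\gamma-2\eta\ge0.9\,\gamma$.

Let $t<t'$ and $q\in J_{t'}$. By 3.2, $\|\hat x-z_t\|\le\|x_{a_q}-z_t\|$. Squaring and expanding gives $2\sigma_t\langle u_q,v_t\rangle\le r_q$. By 3.6, $r_q\le\eta\sigma_t$, so $\langle u_q,v_t\rangle\le\eta/2$. It follows that

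**3.9** $\qquad \langle v_t,v_{t'}\rangle\le\eta/2+2\eta\le3\eta\qquad$ for $t\ne t'$.

The $n+1$ vectors $v_t$ are linearly dependent. Separating the positive and negative coefficients of a dependence and normalizing, we obtain disjoint sets $T,T'$ and numbers $\alpha_t\ge0$ with
$$v:=\sum_{t\in T}\alpha_tv_t=\sum_{t\in T'}\alpha_tv_t,\qquad \sum_{t\in T}\alpha_t=1\ge\sum_{t\in T'}\alpha_t .$$
By 3.8, $\|v\|^2\ge0.81\gamma^2$. Taking the inner product of the two expressions for $v$ and using 3.9, we get $\|v\|^2\le3\eta=0.15\gamma^2$. This is a contradiction. ∎

For polynomial constraints, and more generally for semialgebraic ones, the theorem also gives a rate for the iterates.

**3.10 Corollary.** Let $Q$ and the $g_j$ in 1.1 be semialgebraic, and let $X\ne\emptyset$. Run algorithm 3.1 with linearizations satisfying 1.3, stopping only if $G(x_k)\le0$. If the sequence is infinite, it converges to some $\bar x\in X$, and there are constants $C,c>0$, depending on the problem, $x_1$ and $\theta$, such that
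$$\|x_k-\bar x\|\le C\exp\big(-c\,k^{1/(4(n+1)^2)}\big).$$

*Proof:* By 3.2 the iterates lie in a compact semialgebraic subset of $Q$, and $\operatorname{dist}(x_k,X)$ is nonincreasing. On that subset, $\operatorname{dist}(\cdot,X)$ and $\max\{G,0\}$ are continuous semialgebraic functions with the same zeros. The Łojasiewicz inequality [Bochnak et al., 1998, Corollary 2.6.7] therefore gives $C',\alpha>0$ such that
$$\operatorname{dist}(x,X)\le C'\max\{G(x),0\}^{\alpha}$$
there.

Theorem 3.5, applied for every small $\varepsilon$, bounds $\min_{j\le k}G_j$ by an expression of the stated form. Hence $\operatorname{dist}(x_k,X)$ has a bound of that form as well. Finally, 3.2 gives $\|x_l-x_k\|\le2\operatorname{dist}(x_k,X)$ for $l\ge k$. This proves both convergence and the rate. ∎

## 4. Applications in Nonlinear Programming

Let $Q$ be compact and let $f$ be continuous on $Q$. Consider the problem

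**4.1** Minimize $\{f(x)\mid x\in X\}$.

**4.2 Algorithm** (Cutting planes). In algorithm 1.2, let $x_{k+1}$ minimize $f$ over $P_k$, for $k=0,1,\dots$.

Since $X\subset P_k$, no iterate has an objective value above the optimal one. As in [Huang, 1973], it only remains to reduce the constraint violation.

**4.3 Assumptions.** One of the following holds.

- **4.3a** The function $f$ is quasiconvex, and each subproblem encountered has a unique solution.
- **4.3b** The function $f$ is convex. There is a fixed list $F=(f,f_2,\dots,f_s)$ of convex functions on $Q$ such that $x_{k+1}$ is always the unique lexicographic minimizer of $F$ over $P_k$.

For convex $f$, condition 4.3b can always be arranged. One may take $f_2(x)=\|x\|^2$, which selects the solution of least norm. One may instead take the coordinate functions, which select the lexicographically least solution.

**4.4 Theorem** (Iteration bound for algorithm 4.2). Under assumptions 1.5 and 4.3, algorithm 4.2 stops after generating at most
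$$\Big(\frac{4n+7}{\theta}\Big)^{n(n+1)}\Lambda^n$$
points. It then has shown that $X$ is empty, or it has found $x_k\in Q$ with $G(x_k)\le\varepsilon$ and $f(x_k)\le\inf_Xf$.

*Proof:* By Theorem 2.8 it suffices to verify 2.2 when $P_k\neq\emptyset$. For $j\le k$, the point $x_{k+1}$ belongs to $P_{j-1}$ and differs from $x_j$. Let $z=\sum_{j\le k}\lambda_jx_j$ be a convex combination.

Under 4.3a we have $f(x_j)<f(x_{k+1})$ for all $j\le k$. Quasiconvexity gives $f(z)<f(x_{k+1})$, so $z\notin P_k$.

Under 4.3b each $F(x_j)$, $j\le k$, is lexicographically less than $F(x_{k+1})$. So is the convex combination $\sum\lambda_jF(x_j)$. By convexity, $F(z)\le\sum\lambda_jF(x_j)$ in every component. Hence $F(z)$ is lexicographically less than $F(x_{k+1})$, and again $z\notin P_k$. ∎

We record two familiar special cases.

**4.5 Corollary** (Minimization of a convex function). Let $\phi:R^n\to R$ be convex, with subgradients of norm at most $L$ on a compact convex set $Q$ of diameter at most $D$. Let $0<\varepsilon\le LD$. Start with any $x_0\in Q$. Let $x_{k+1}$ be the least-norm minimizer over $Q$ of the maximum of the linearizations of $\phi$ at $x_0,\dots,x_k$. Then
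$$\phi(x_k)\le\min_Q\phi+\varepsilon$$
for some $k\le C\Lambda^{n+1}$, where $C$ depends only on $n$.

*Proof:* Let $\ell_0$ be the linearization at $x_0$. The method is algorithm 4.2 in $R^{n+1}$ on the set
$$\{(x,t)\mid x\in Q,\ \ell_0(x)\le Lt\le\phi(x_0)\},$$
with the constraint $\phi(x)-Lt\le0$ and with $F=(t,\|x\|^2)$. This problem is feasible. The set has diameter at most $\sqrt2D$, and the cuts have gradients of norm at most $\sqrt2L$. Theorem 4.4 gives an iterate $(x_k,t_k)$ with $\phi(x_k)\le Lt_k+\varepsilon$ and $Lt_k\le\min_Q\phi$. ∎

**4.6 Corollary** (Constraint generation). Let $U\ge1$ be an integer and let $Q=[-U,U]^n$. Let $f$ be linear, and let the $g_j$ be affine with integer coefficients of absolute value at most $U$. Run algorithm 4.2 with a most violated constraint and lexicographic tie-breaking. It finds an exact solution of 4.1, or proves infeasibility, within $C(1+\log U)^n$ iterations, where $C$ depends only on $n$.

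*Proof:* Each iterate is a vertex of a polytope with integer data bounded by $U$. By Cramer's rule its coordinates have a common denominator of at most $n!\,U^n$. Hence $G(x_k)>0$ implies $G(x_k)\ge1/(n!\,U^n)$. Apply Theorem 4.4 with $\varepsilon=1/(2\,n!\,U^n)$, $L=\sqrt n\,U$ and $D=2\sqrt n\,U$. ∎

## 5. Test Problems

We analyze three problems exactly. The coordinates of $x$ are denoted by $\xi_1,\dots,\xi_n$.

**Test problem #1** (The exponent $n$ is attained). Let $Q=[0,1]^n$ and $f(x)=\xi_1+\dots+\xi_n$. With the convention $\xi_0=1$, put
$$\delta_p(x)=\xi_{p-1}^2-\xi_p,\qquad g_p(x)=\max\{\delta_p(x),0\}^{e_p},\qquad e_p=2\cdot4^{\,n-p},\qquad p=1,\dots,n.$$
The functions $g_p$ are convex, continuously differentiable and semialgebraic. The only feasible point is $(1,\dots,1)$.

Chains of squares are a standard source of degenerate convex systems. Here the unequal powers $e_p$ make the algorithms run through $n$ nested loops.

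**5.1 Theorem** (Lower bound). Apply algorithm 2.1, 3.1 or 4.2 to test problem #1, starting at $x_1=0$ and linearizing one most violated constraint at each iteration. Every subproblem has a unique solution. For all sufficiently small $\varepsilon$, at least $c\log^n(1/\varepsilon)$ iterations are made before $G\le\varepsilon$, where $c>0$ depends only on $n$.

*Proof:* We first describe the iterates. Suppose that $g_p$ is linearized at a point of $Q$ where $\xi_{p-1}=\alpha$ and $\delta_p=\delta>0$. The resulting inequality is

**5.2** $\qquad \xi_p\ge2\alpha\,\xi_{p-1}-\alpha^2-\tau,\qquad$ where $\tau=(1-1/e_p)\delta$.

The bound $\xi_p\ge0$ has the same form, with $\alpha=\tau=0$. The right side of 5.2 is nondecreasing in $\xi_{p-1}$ and is at most $\xi_{p-1}^2$. Setting $\xi_1,\xi_2,\dots$ successively equal to their largest lower bounds therefore produces a point of $P_k$ which is least in every coordinate.

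These least points increase with $k$, because the sets $P_k$ are nested. The least point of $P_k$ is the unique minimizer of $f$ over $P_k$. It is also the projection onto $P_k$ of every point below it. By induction it is the next iterate in each of the three algorithms.

At any iterate we consequently have

**5.3** $\qquad \delta_p=\min\big\{(\xi_{p-1}-\alpha)^2+\tau\big\}$,

where the minimum is over the inequalities 5.2 for $\xi_p$ collected so far, including $\xi_p\ge0$. Each $\alpha$ occurring here is at most the current value of $\xi_{p-1}$.

Call an iteration which linearizes $g_p$ a *$p$-step*. Call $v=g_p(x_k)=G(x_k)$ its *value*. By 5.3, a $p$-step has the following effects.

- The values of $g_1,\dots,g_{p-1}$ do not change.
- The value of $g_p$ is multiplied by $(1-1/e_p)^{e_p}\in[\tfrac14,1)$.
- The coordinate $\xi_p$ increases by $v^{1/e_p}/e_p$.

If $p<n$, the last fact and 5.3 show that after the step
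$$g_{p+1}\ge\big(v^{1/e_p}/e_p\big)^{2e_{p+1}}\ge\kappa\sqrt v,\qquad\text{where }\kappa=e_1^{-e_1/2}.$$

The algorithm stops by Theorem 2.8, 3.5 or 4.4. Since the problem is feasible, it stops with $G\le\varepsilon$. We now count its steps.

Fix a $p$-step with value $v>\varepsilon$ and $p<n$. Consider the period which begins after it and ends at the next $q$-step with $q\le p$, or at termination. During this period $g_1,\dots,g_p$ are constant and at most $v$. At the end of the period, either one of these functions is most violated or $G\le\varepsilon$. In both cases $g_{p+1}\le v$.

Thus $g_{p+1}$ falls from at least $\kappa\sqrt v$ to at most $v$ during the period. It changes only at $(p+1)$-steps, and each of these divides it by at most $4$. Hence each range $(4^iv,4^{i+1}v]$ with $i\ge0$ and $4^{i+1}v\le\kappa\sqrt v$ contains the value of a $(p+1)$-step. The period therefore contains at least
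$$\big\lfloor\log_4(\kappa/\sqrt v)\big\rfloor$$
$(p+1)$-steps with values in $(v,\sqrt v\,]$. Periods belonging to different $p$-steps are disjoint.

Let $N_p$ be the number of $p$-steps with values in $(\varepsilon,\varepsilon^{1/2^p}]$. The function $g_1$ starts at $1$, ends at a value of at most $\varepsilon$, and changes only at $1$-steps. So, for small $\varepsilon$,
$$N_1\ge\Big\lfloor\tfrac12\log_4\tfrac1\varepsilon\Big\rfloor,\qquad N_{p+1}\ge N_p\,\Big\lfloor2^{-p-1}\log_4\tfrac1\varepsilon+\log_4\kappa\Big\rfloor .$$
These inequalities give $N_n\ge c\log^n(1/\varepsilon)$. ∎

**5.4 Remark.** For fixed $n$ and $\theta$, the worst-case number of iterations of algorithm 2.1, and of algorithm 4.2 under 4.3, is thus of exact order $\log^n(LD/\varepsilon)$.

On test problem #1 we have $G(x_k)\ge\exp(-Ck^{1/n})$ for a constant $C$ and all large $k$. Since $G$ is Lipschitz on $Q$, none of the three algorithms converges R-linearly on this problem when $n\ge2$.

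For algorithm 3.1 the best exponent lies between $n$ and $4(n+1)^2$. We have not determined it.

**Test problem #2** (Ties cannot be broken arbitrarily). This is the mechanism of Nemirovskii's example. Let $n\ge2$ and $\varepsilon<\frac12$. Let $Q$ be the ball of radius $2$ about the origin, and let $f=0$ and $G(x)=\|x\|-1$.

Choose unit vectors $u_i$ at mutual distances of at least $2\sqrt\varepsilon$. Their number can be taken of order $\varepsilon^{-(n-1)/2}$. Put $x_i=(1+2\varepsilon)u_i$. The linearization at $x_i$ gives the inequality $\langle u_i,x\rangle\le1$, and for $j\ne i$
$$\langle u_i,x_j\rangle\le(1+2\varepsilon)(1-2\varepsilon)<1.$$
Without 4.3, algorithm 4.2 may therefore visit all these points, each of which has violation $2\varepsilon$.

**Test problem #3** (Linearizing every violated constraint can be much slower). Let $Q=[0,1]^2$ and $f=\xi_1+\xi_2$, and let $M\ge2$ be an integer. Put $g_2=\xi_1^2-\xi_2$. Put $g_1=M^{-2}\exp(-M\xi_1)$ for $\xi_1\le1-1/M$, and continue $g_1$ by its tangent line, which vanishes at $\xi_1=1$. The point $(1,1)$ is feasible, and we may take $L=\sqrt5$ and $D=\sqrt2$.

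Start at the origin and linearize every violated constraint, disregarding the second condition in 1.3. At $\xi_1=j/M$ with $0\le j<M$, the linearization of $g_1$ gives $\xi_1\ge(j+1)/M$. As in Theorem 5.1, all three algorithms select the least point of $P_k$. After the origin they therefore generate
$$\Big(\frac jM,\ \frac{j^2-1}{M^2}\Big),\qquad j=1,\dots,M.$$
The violation is at least $M^{-2}$ at the origin and at each of these points. With $\varepsilon=M^{-2}/2$, at least $(2\varepsilon)^{-1/2}$ iterations are needed.

If only a most violated constraint is linearized, Theorems 2.8, 3.5 and 4.4 bound the number of iterations on the same problem by a constant times a power of $\log M$.
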